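# THE CRITICAL GROWTH OF THE PENALTY IN HESTENES' METHOD OF MULTIPLIERS WITH A STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

We determine how fast the penalty constants must grow if Hestenes' method of multipliers is to converge in a nonconvex control problem with a pointwise state constraint. The dynamics are affine and the cost is quadratic in the control, the terminal state is free, and there is one state constraint, of order at least two. The solution has finitely many boundary arcs and nondegenerate touch points, all interior, and satisfies strict complementarity and the classical second order sufficient condition. Each subproblem is minimized over a fixed small neighborhood. The second variation then determines an explicit number $\alpha_*$. Convergence with nondecreasing penalties $c_k$ requires $\liminf c_k/\sqrt{k}\ge\alpha_*$. Conversely, the penalties $\alpha\sqrt{k+k_0}$ give convergence when $\alpha>\alpha_*$ and $k_0$ is large. The number $\alpha_*$ is positive already in a linear-quadratic example.

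**1. Introduction.** The method of multipliers of Hestenes [8] and Powell [13] replaces a constrained problem by a sequence of unconstrained ones. Its attraction is that the penalty constant ordinarily need not tend to infinity. Rupp [15] developed a sufficiency theory for the resulting families of variational problems and treated differential constraints in [16]. Hager [6] obtained error estimates for nonlinear control problems. For finite dimensional nonlinear programs, a constant penalty suffices locally under the second order sufficient condition alone (Fernández and Solodov [5]).

A pointwise state constraint is different, because its multiplier is a measure and need not lie in the space $L^2$ in which the penalty is computed. For convex problems a constant penalty can still be used; see Rockafellar [14] and Andrews, Carpentier, and Taylor [1]. For nonconvex problems the closest results known to us are those of Karl, Neitzel, and Wachsmuth [10] and Börgens, Kanzow, and Steck [4]. These authors modify the multiplier rule and multiply the penalty by a fixed factor whenever a test fails. For a method of this kind, Karl and Wachsmuth [11] showed that the penalties remain bounded only in exceptional cases. These results do not say how much growth the original method needs. We find both the critical exponent and the critical constant.

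The problem is to minimize
$$J(u)=\varphi(x(T))+\int_0^T\Big[f_0(t,x)+\tfrac12|u|^2\Big]dt$$
over vector-valued controls $u$ in $L^2(0,T)$, where
$$\dot x=f(t,x)+B(t,x)u,\qquad x(0)=x_0,$$
subject to the scalar constraint
$$G(u)(t)=s(t,x(t))\le0,\qquad 0\le t\le T.$$
The data are of class $C^\infty$. We write $\|\cdot\|$ for the $L^2$ norm, $y_+=\max(y,0)$, and $\langle\lambda,y\rangle=\int y\,d\lambda$. A function $\lambda$ is identified with the measure $\lambda\,dt$. The Sobolev space of functions with $q$ square integrable derivatives is $H^q$.

Fix a feasible control $u_*$ with trajectory $x_*$, and set $J_*=J(u_*)$, $G_*=G(u_*)$. The method uses a small radius $r$, a bounded Borel function $\lambda_0\ge0$, and positive penalties $c_0,c_1,\dots$. At step $k$ one chooses any minimizer $u_k$, over the ball $\|u-u_*\|\le r$, of
$$L_k(u)=J(u)+\frac1{2c_k}\Big[\|(\lambda_k+c_kG(u))_+\|^2-\|\lambda_k\|^2\Big],\tag{1.1}$$
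and sets
$$\lambda_{k+1}=(\lambda_k+c_kG(u_k))_+.\tag{1.2}$$
Minimizers exist because weak convergence of controls in the ball implies uniform convergence of trajectories. Throughout,
$$\gamma_0=0,\quad \gamma_k=c_0+\dots+c_{k-1},\qquad \rho_k=\|u_k-u_*\|,\qquad w_k=(\lambda_{k+1}-\lambda_k)/c_k.$$
We shall use the familiar formula
$$L_k(u)=\min_{w\ge G(u)}\Big[J(u)+\langle\lambda_k,w\rangle+\frac{c_k}2\|w\|^2\Big],\tag{1.3}$$
in which the minimum is attained at $w=\max(G(u),-\lambda_k/c_k)$. For $u=u_k$ this function is $w_k$. Hence
$$L_k(u_k)\le J_*,\qquad \lambda_{k+1}w_k=\lambda_{k+1}G(u_k),\qquad 0\le w_k-G(u_k)\le|G(u_k)|.\tag{1.4}$$

**2. Two convergence theorems.** Let $A=\{t:G_*(t)=0\}$ be the contact set. Define $s_0=s$ and $s_{j+1}=s_{j,t}+s_{j,x}f$. We make four hypotheses.

(2.1) *order of the constraint:*

There is an integer $q\ge2$ such that $s_{j,x}B\equiv0$ near the graph of $x_*$ for $j\le q-2$, while $b=s_{q-1,x}B$ is nonzero at $(t,x_*(t))$ for $t$ in $A$.

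Thus $G(u)^{(j)}=s_j$ for $j<q$ and $G(u)^{(q)}=s_q+bu$. Since the dynamics are affine in $u$, the maps $J$ and $G$ are smooth from an $L^2$ neighborhood of $u_*$ into the reals and $H^q(0,T)$ respectively. We write $y_v=G'(u_*)v$.

(2.2) *multiplier rule with strict complementarity:*

There is a finite nonnegative measure $\mu$, whose support is $A$, such that $J'(u_*)v+\langle\mu,y_v\rangle=0$ for all $v$.

In terms of the adjoint arc $\pi$, which has bounded variation, the rule reads
$$u_*=-B^{\mathsf T}\pi,\qquad -d\pi=\nabla_x[f_0+\pi\cdot(f+Bu_*)]\,dt+\nabla_xs\,d\mu,\qquad \pi(T)=\nabla\varphi.$$
Because $s_xB=0$, the measure does not appear in $du_*$. Therefore $u_*$ and $G_*''$ are Lipschitz continuous.

(2.3) *the contact set:*

The set $A$ lies in $(0,T)$. It consists of a finite union $A_0$ of nondegenerate closed intervals and finitely many isolated points $t_1,\dots,t_p$, at which $a_i=-G_*''(t_i)>0$.

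The intervals are the boundary arcs and the $t_i$ are the touch points. Either may be absent. Let $\mu_0$ be the restriction of $\mu$ to $A_0$, and let $\mu_i=\mu(\{t_i\})>0$.

(2.4) *positiveness of the second variation:*

The form $Q(v)=J''(u_*)(v,v)+\langle\mu,G''(u_*)(v,v)\rangle$ is positive for every $v\ne0$ such that $y_v=0$ on $A$.

This is the classical condition. It omits the curvature term that occurs in the weaker sufficient condition of Bonnans and Hermant [3].

Set
$$d_i=(12\mu_i/a_i)^{1/3},\qquad \mathfrak K=\{v:\ y_v=0\text{ on }A_0,\ \ y_v(t_i)\le0\text{ for all }i\}.$$
The *critical number* $\sigma_*$ is the least $\sigma\ge0$ such that
$$Q(v)+\sigma\sum_{i=1}^p d_i\,y_v(t_i)^2\ge0\qquad\text{for all }v\in\mathfrak K.\tag{2.5}$$
It is finite by Lemma 4.2.

THEOREM 2.1. *Let $u_*$ satisfy (2.1) through (2.4).*

(i) *Let $\sigma>\sigma_*$. For every sufficiently small $r$ and every bounded $\lambda_0\ge0$ there is a number $\bar c$ with the following property. If*
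$$c_0\ge\bar c\qquad\text{and}\qquad c_k\ge\sigma\,(c_0+\dots+c_k)^{1/3}\quad\text{for all }k,$$
*then every sequence $u_k$ generated by the method converges to $u_*$ in $L^2$.*

(ii) *Let the penalties be nondecreasing. If, for some $r$ and some bounded $\lambda_0\ge0$, a sequence generated by the method converges to $u_*$ in $L^2$, then*
$$\liminf_{k\to\infty}\ \frac{c_k}{(c_0+\dots+c_k)^{1/3}}\ \ge\ \sigma_*.$$

Part (i) is proved in §6 and part (ii) in §7. Convergence at the threshold itself is not decided here.

The second theorem describes the multipliers. For $\gamma\ge0$ define
$$\Phi_\gamma(t)=\sum_{i=1}^p\frac{a_i}2\Big(\tfrac14d_i^2\gamma^{1/3}-\gamma(t-t_i)^2\Big)_+.$$
For $\gamma>0$ the $i$th term is a parabolic cap of area $\mu_i$ and base length $d_i\gamma^{-1/3}$. Its norm is a positive multiple of $\gamma^{1/6}$.

THEOREM 2.2. *Let (2.1) through (2.4) hold. If a sequence generated by the method converges to $u_*$ and $\liminf c_k\gamma_{k+1}^{-1/3}>0$, then*
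$$\|\lambda_k-\Phi_{\gamma_k}\|=o(\gamma_k^{1/6}).$$

This is proved in §5, and it explains (2.5). A displacement away from the constraint at $t_i$ is penalized only on the base of the cap, so the effective penalty there is $c_kd_i\gamma_k^{-1/3}$. A displacement that violates the constraint is penalized on a much longer interval. For this reason only the cone $\mathfrak K$ matters.

In the classical theory for equality constraints, contraction of the multipliers requires twice the penalty that makes the second variation nonnegative [2]. There is no such factor in Theorem 2.1, and the proof is not by contraction. It rests on Lemma 8.1, which bounds the total effect of oscillations at a touch point.

**3. Corollaries.** Hypotheses (2.1) through (2.4) remain in force. Put
$$\alpha_*=(2\sigma_*^3/3)^{1/2}.$$

THEOREM 3.1. *If the penalties are nondecreasing and $u_k\to u_*$, then $\liminf c_k/\sqrt k\ge\alpha_*$. If $\alpha>\alpha_*$ and $r$ is small enough, then for every bounded $\lambda_0\ge0$ the penalties $c_k=\alpha\sqrt{k+k_0}$ give convergence for all large $k_0$.*

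For the first assertion, let $0<\sigma<\sigma_*$. By Theorem 2.1(ii) and concavity, for large $k$,
$$\gamma_{k+1}^{2/3}-\gamma_k^{2/3}\ge\tfrac23c_k\gamma_{k+1}^{-1/3}\ge\tfrac23\sigma.$$
Hence $c_k\ge\sigma\gamma_{k+1}^{1/3}\ge(1-o(1))(2\sigma^3k/3)^{1/2}$. For the second assertion, $\gamma_{k+1}\le\frac23\alpha(k+k_0+1)^{3/2}$. Consequently
$$c_k\gamma_{k+1}^{-1/3}\ge(3\alpha^2/2)^{1/3}\big(k_0/(k_0+1)\big)^{1/2},$$
and Theorem 2.1(i) applies.

In particular, if $Q$ takes a negative value on $\mathfrak K$, then no nondecreasing sequence $c_k=o(\sqrt k)$ gives convergence, however large $c_0$ may be.

The subproblems in [15] are posed on strong neighborhoods. These have the same threshold.

THEOREM 3.2. *Theorems 2.1 and 3.1 remain true if $L_k$ is minimized over all controls whose trajectories satisfy $\sup_t|x(t)-x_*(t)|\le r$.*

This set contains an $L^2$ ball about $u_*$, and a convergent sequence eventually consists of minimizers over that ball. This gives the necessity statements. Sufficiency is proved at the end of §6.

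When there is one touch point, let $P$ be the infimum of $Q(v)$ subject to $y_v=0$ on $A_0$ and $y_v(t_1)=-1$. Then
$$\alpha_*^2=\frac{a_1\,(-P)_+^3}{18\,\mu_1}.\tag{3.1}$$

As an example, minimize
$$\tfrac12\int_0^2u^2\,dt-\tfrac12\big(x(2)-\tfrac56\big)^2$$
subject to
$$\ddot x=u,\qquad x(0)=\dot x(0)=0,\qquad x(t)\ge\tfrac13+\tfrac12(t-1)-(t-1)^2.$$
The constraint has order two. The control $u_*=(1-t)_+$ gives $x_*(2)=5/6$ and $G_*=-(t-1)^2-\frac16(1-t)_+^3$. Its multiplier is the unit mass at $t_1=1$, and $a_1=2$.

Write $2-t=\frac52u_*+h$. Then $h$ is orthogonal to $u_*$, $\|u_*\|^2=1/3$, and $\|h\|^2=7/12$. Moreover
$$y_v(1)=-\langle u_*,v\rangle,\qquad Q(v)=\|v\|^2-\big(\tfrac52\langle u_*,v\rangle+\langle h,v\rangle\big)^2.$$
If $y_v(1)=0$, then $Q(v)\ge\frac5{12}\|v\|^2$, so (2.4) holds. Also
$$P=\min_z\Big[3+\tfrac{12}7z^2-\big(\tfrac52+z\big)^2\Big]=-12.$$
By (3.1), the critical growth for this problem is $c_k\sim8\sqrt{3k}$.

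**4. Stationary pairs.** This section contains the estimates that do not depend on the size of the penalties. For a control $u$ we write
$$v=u-u_*,\qquad \rho=\|v\|,\qquad g_i=G(u)(t_i),\qquad Y=\langle\mu_0,|G(u)|\rangle.$$
For a nonnegative measure $\lambda$ we put $S(\lambda)=-\langle\lambda,G_*\rangle\ge0$.

Choose disjoint closed neighborhoods $V_0,V_1,\dots,V_p$ of $A_0,t_1,\dots,t_p$ in $(0,T)$. The first is a finite union of intervals and the others are intervals. Take them so small that $b\neq0$ along $x_*$ on their union $V$, and $G_*\le-\frac14a_i(t-t_i)^2$ on $V_i$. Since $G_*''$ is Lipschitz continuous,
$$|G_*|\le C\operatorname{dist}(t,A_0)^3\ \text{ on }V_0,\qquad \big|G_*+\tfrac12a_i(t-t_i)^2\big|\le C|t-t_i|^3\ \text{ on }V_i.\tag{4.1}$$

Choose $r_0$ so small that, for $\rho\le r_0$, the function $G(u)$ lies below a fixed negative constant outside the interior of $V$. Because $q\ge2$, the function $G(u)-G_*$ has $C^1$ norm at most $C\rho$. It follows that
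$$G(u)\le g_i+C\rho|t-t_i|-\tfrac14a_i(t-t_i)^2\le g_i+C_1\rho^2\qquad\text{on }V_i.\tag{4.2}$$

We call $(u,\lambda)$ a *stationary pair* if $\rho\le r_0$, $\lambda$ is a finite nonnegative measure on $V$, and $J'(u)+G'(u)^*\lambda=0$. Step $j$ is *regular* if $(u_j,\lambda_{j+1})$ is a stationary pair.

An interior minimizer of $L_j$ satisfies the stationarity equation. As long as the iterates stay within distance $r_0$ of $u_*$, the multipliers vanish outside $V$ once $\gamma_{j+1}$ exceeds a fixed multiple of $\sup\lambda_0$. Likewise, if $u_k\to u_*$ and $\gamma_k\to\infty$, then all but finitely many steps are regular.

LEMMA 4.1. *The map $v\mapsto y_v$ takes $L^2$ onto $H^q(V)$. If $r_0$ is small enough, there are constants $C$ and $M$ such that every stationary pair satisfies*
$$|\langle\lambda-\mu,y\rangle|\le C\rho\,\|y\|_{H^q(V)},\qquad |G(u)''|\le M\ \text{ a.e. on }[0,T].\tag{4.3}$$

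Here the primes on $G(u)$ denote derivatives in $t$. The first assertion is well known (compare [3]), and we recall the argument. If $\xi$ is the variation of the state produced by $v$, then $y_v^{(q)}=(s_q+bu_*)_x\xi+bv$. Extend each component of $V$ slightly to the left, and put $v=0$ outside the extended intervals. Treat these intervals from left to right. On each, extend the prescribed function $y$ so that its derivatives of order less than $q$ at the left end agree with those of $y_v$ already produced. Then use the linear feedback
$$v=b^{\mathsf T}|b|^{-2}\big[y^{(q)}-(s_q+bu_*)_x\xi\big].$$
This gives $y_v=y$ on $V$.

It follows that $G'(u)^*$ is uniformly bounded below on the dual of $H^q(V)$ for small $\rho$. Since
$$G'(u)^*(\lambda-\mu)=-J'(u)-G'(u)^*\mu=O(\rho),\tag{4.4}$$
the first inequality in (4.3) holds. Taking $y=1$ bounds the mass of $\lambda$. The adjoint equation then bounds the adjoint arc of the pair, and therefore also $u=-B^{\mathsf T}\pi$, in the supremum norm. Hence $G(u)''$ is bounded, and the lemma is proved.

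In particular, stationary pairs satisfy
$$\lambda(V)\le C,\qquad |\lambda(V_i)-\mu_i|\le C\rho\quad(1\le i\le p),\qquad S(\lambda)\le C\rho.\tag{4.5}$$
As $\rho\to0$, we also have $\langle\lambda-\mu,y\rangle\to0$ uniformly for $y$ in any compact subset of $C(V)$.

LEMMA 4.2. *The number $\sigma_*$ is finite. For each $\tau>\sigma_*$ there are positive constants $N$ and $\kappa$ such that, for all small $\rho$,*
$$Q(v)+\tau\sum d_ig_i^2+N\Big[Y^2+\sum(g_i)_+^2\Big]\ge\kappa\rho^2.\tag{4.6}$$

We use Hestenes' argument for Legendre forms [7]. The form $Q(v)-\|v\|^2$ is weakly sequentially continuous, since the first and second variations of the state converge uniformly when $v$ converges weakly. On $A$ we have $G(u)=y_v+O(\rho^2)$. It is therefore enough to prove the homogeneous inequality obtained from (4.6) by replacing $G(u)$ with $y_v$.

If that inequality fails for $N=n$ and $\kappa=1/n$, choose unit vectors $v_n$ violating it, and let $v$ be a weak limit point. Then $v\in\mathfrak K$ and $Q(v)+\tau\sum d_iy_v(t_i)^2\le0$. Since $\tau>\sigma_*$, all $y_v(t_i)$ vanish. Then (2.4) gives $v=0$. Along the subsequence $Q(v_n)\to1$, which is a contradiction. The same argument with $\tau=N=n$, where $y_v(t_i)=0$ follows directly, shows that $\sigma_*$ is finite.

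From now on, constants in estimates for the sequence $\lambda_k$ may depend on $\sup\lambda_0$. They never depend on $k$ or on the penalties. For $l\le j$ put
$$P_{lj}=\sum_{n=l}^{j-1}c_nG(u_n).$$

LEMMA 4.3. *Suppose the steps before $k$ are regular.*

(a) *If $l<j\le k$ and $P_{lj}(t)=y>0$, then $\lambda_j\ge y/2$ on an interval of length $[y/(M(\gamma_j-\gamma_l))]^{1/2}$ in the component of $V$ containing $t$.*

(b) *For $m\le k$,*
$$\lambda_k\le\lambda_m+C(\gamma_k-\gamma_m)^{1/3},\qquad \|\lambda_k\|^2\le C(1+\gamma_k^{1/3}).$$

By (1.2), $\lambda_j\ge P_{lj}$. By (4.3), on at least one side of $t$,
$$P_{lj}(t')\ge y-\tfrac12M(\gamma_j-\gamma_l)(t'-t)^2.$$
Since $P_{lj}$ is negative outside the interior of $V$, this proves (a). Combining (a) with the bound on the mass of $\lambda_j$ gives $P_{lj}\le C(\gamma_j-\gamma_l)^{1/3}$. Induction in (1.2) gives
$$\lambda_k=\max\Big(\lambda_m+P_{mk},\ \max_{m<l\le k}P_{lk}\Big).$$
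This proves the first inequality in (b). The second follows from it and the bound on the mass.

The last formula is the usual solution of Lindley's recursion [12]. The device of bounding a height by a mass and a modulus of smoothness is used for penalty methods by Hintermüller, Schiela, and Wollner [9].

**5. The comparison family.** We now compare $\lambda_k$ with $\Phi_{\gamma_k}$. In doing so we restrict the $i$th cap to $V_i$, which changes nothing when $\gamma$ is large.

By a *stretch* we mean a range of indices $m\le j<k$, together with a number $c\ge1$, such that all steps before $k$ are regular and
$$c\le c_j\quad(m\le j<k),\qquad c^3\le\gamma_k.$$
For a stretch we put $E=\gamma_k/c^2$ and $\ell=c^{-3/4}$. Thus $E\ge\gamma_k^{1/3}\ge c$. Let $\zeta$ be the convolution of $\mu_0$ with the uniform probability density on $[-\ell,\ell]$. For large $c$ it is supported in $V_0$, and by (4.1),
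$$\|\zeta\|^2\le Cc^{3/4},\qquad S(\zeta)\le C\ell^3.\tag{5.1}$$

The following lemma is proved in §8. Sums over $j$ extend over the stretch.

LEMMA 5.1. *There is $\kappa_1>0$ such that for every $\varepsilon>0$ there are positive $\eta$ and $\hat c$ with the following property. If a stretch has $c\ge\hat c$ and $\rho_j\le\eta$ for $m\le j<k$, and if $\beta_j\ge\gamma_k^{3/4}$, then*
$$\sum c_j\Big[\langle\lambda_{j+1}-\zeta-\Phi_{\beta_j},w_j\rangle+S(\lambda_{j+1})-S(\Phi_{\beta_j})+\kappa_1\rho_j^2\Big]\le\varepsilon\Big[E+\sum c_j^2\|w_j\|^2\Big].$$

LEMMA 5.2. *Given $\sigma,\varepsilon>0$, there are $\theta\in(0,1)$ and positive $\eta,\Gamma$ with the following property. Suppose that the steps before $k$ are regular and $\gamma_k\ge\Gamma$. Let $m$ be the least index with $\gamma_{m+1}>\theta\gamma_k$, and suppose that $\rho_j\le\eta$ and $c_j\ge\sigma\gamma_{j+1}^{1/3}$ for $m\le j<k$. Then*
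$$\|\lambda_k-\Phi_{\gamma_k}\|^2+\sum_{j=m}^{k-1}c_j\rho_j^2\le\varepsilon\gamma_k^{1/3}.$$

For small $\theta$ and large $\Gamma$, these indices form a stretch with $c=\sigma(\theta\gamma_k)^{1/3}$. Put
$$e_j=\lambda_j-\zeta-\Phi_{\gamma_j},\qquad \hat w_j=(\Phi_{\gamma_{j+1}}-\Phi_{\gamma_j})/c_j,\qquad \delta_j=\gamma_{j+1}^{-1/3}.$$
We have $|\partial_\gamma\Phi_\gamma|\le C\gamma^{-2/3}$ and $\|\partial_\gamma\Phi_\gamma\|\le C\gamma^{-5/6}$. Integration gives
$$|\hat w_j|\le C\delta_j^2,\qquad \sum c_j^2\|\hat w_j\|^2\le C\gamma_k^{1/3}.\tag{5.2}$$

We first bound from below the quantity
$$X_j=\langle e_{j+1},\hat w_j\rangle+S(\lambda_{j+1})-S(\Phi_{\gamma_{j+1}}).$$
On $V_i$ write $\Phi_\gamma=(h(\gamma)-\gamma z)_+$, where $z=\frac12a_i(t-t_i)^2$ and $h(\gamma)=\frac18a_id_i^2\gamma^{1/3}$. Let
$$b_{ij}=[h(\gamma_{j+1})-h(\gamma_j)]/c_j,$$
so that $0\le b_{ij}\le C\delta_j^2$.

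We claim that $z+\hat w_j\ge b_{ij}$ on $V_i$, with equality on the support of $\Phi_{\gamma_{j+1}}$. Where $h(\gamma_j)-\gamma_jz\ge0$, this is immediate from the formula for $\Phi_\gamma$. Elsewhere both caps vanish, because $h(\gamma)/\gamma$ decreases. There $z>h(\gamma_j)/\gamma_j\ge b_{ij}$ by the concavity of $h$.

Within a fixed multiple of $\delta_j$ from $t_i$, (4.1) allows us to replace $z$ by $-G_*$ with an error $O(\delta_j^3)$. Beyond a sufficiently large such multiple, $-G_*\ge b_{ij}+|\hat w_j|$ by (5.2). Hence
$$\hat w_j-G_*\ge b_{ij}-C\delta_j^3\quad\text{on }V_i,$$
while $\hat w_j-G_*\le b_{ij}+C\delta_j^3$ on the support of the $i$th cap of $\Phi_{\gamma_{j+1}}$. The contribution of $V_0$ to $X_j$ is nonnegative. By (4.5),
$$X_j\ge\sum_i\int_{V_i}(\lambda_{j+1}-\Phi_{\gamma_{j+1}})(\hat w_j-G_*)\,dt\ge-C\delta_j^2(\eta+\delta_j).\tag{5.3}$$

Now sum the identity
$$\tfrac12\|e_{j+1}\|^2-\tfrac12\|e_j\|^2+\tfrac12c_j^2\|w_j-\hat w_j\|^2=c_j\langle e_{j+1},w_j-\hat w_j\rangle,\tag{5.4}$$
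and apply Lemma 5.1 with $\beta_j=\gamma_{j+1}$ and a number $\varepsilon'\le1/4$ in place of $\varepsilon$. Using $\|w_j\|^2\le2\|w_j-\hat w_j\|^2+2\|\hat w_j\|^2$, together with (5.2) and (5.3), we obtain
$$\tfrac12\|e_k\|^2+\kappa_1\sum c_j\rho_j^2\le\tfrac12\|e_m\|^2+C\gamma_k^{1/3}\Big[\theta^{-2/3}\big(\eta+(\theta\gamma_k)^{-1/3}\big)+\varepsilon'\big(1+\sigma^{-2}\theta^{-2/3}\big)\Big].$$
Since $\gamma_m\le\theta\gamma_k$, Lemma 4.3 and (5.1) give
$$\|\zeta\|^2\le C\gamma_k^{1/4},\qquad \|e_m\|^2\le C\big(\theta^{1/3}\gamma_k^{1/3}+\gamma_k^{1/4}\big).$$
The lemma follows on choosing first $\theta$, then $\varepsilon'$, and finally $\eta$ and $\Gamma$.

To deduce Theorem 2.2, note that its hypothesis implies $\gamma_k\to\infty$. Discard finitely many steps, so that the remaining ones are regular. This changes $\gamma_k$ by a constant, and so changes $\Phi_{\gamma_k}$ by $o(1)$ in norm. Lemma 5.2 then applies, for each $\varepsilon$, to all large $k$.

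**6. The proof of sufficiency.** Lemma 5.2 shows that small errors produce multipliers of the right shape. The next lemma shows that multipliers of this shape produce still smaller errors.

LEMMA 6.1. *Let $\sigma>\sigma_*$. There is $r_\sigma\in(0,r_0]$, and for each bounded $\lambda_0\ge0$ there is $\eta_0>0$, such that for every $\eta>0$ the following holds with a suitable $\Gamma$. Suppose that the steps $j<k$ are regular with $\rho_j\le\eta_0$, that $c_j\ge\sigma\gamma_{j+1}^{1/3}$ for $j\le k$, and that $\gamma_{k+1}\ge\Gamma$. Then*
$$\|u-u_*\|\le r_\sigma\ \text{ and }\ L_k(u)\le J_*\qquad\text{imply}\qquad\|u-u_*\|\le\eta.$$

Fix $\tau$ with $\sigma_*<\tau<\sigma$, and take $N,\kappa$ from Lemma 4.2. Choose $\omega>0$ and then $\varepsilon_0\in(0,\sigma/N]$ so that the following is true for large $\gamma$. If $\|\lambda-\Phi_\gamma\|^2\le\varepsilon_0\gamma^{1/3}$, then the set $D_i$ of points in the base of the $i$th cap at which $\lambda\ge\omega\gamma^{1/3}$ has measure
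$$|D_i|\ge(\tau/\sigma)\,d_i\gamma^{-1/3}.\tag{6.1}$$
Such a choice is possible. For small $\omega$, the cap exceeds $2\omega\gamma^{1/3}$ on nearly all of its base. The part of that set on which $\lambda<\omega\gamma^{1/3}$ has measure at most $\varepsilon_0\omega^{-2}\gamma^{-1/3}$.

Let $\eta_0$ be given by Lemma 5.2 with $\varepsilon=\varepsilon_0$. Choose $r_\sigma$ so small that, for $\rho\le r_\sigma$, inequality (4.6) holds and
$$\big|J(u)-J_*+\langle\mu,G(u)\rangle-\tfrac12Q(v)\big|\le\tfrac14\kappa\rho^2,$$
$$\sup|G(u)-G_*|\le\frac{\omega}{2\sigma},\qquad NY\le\tfrac12,\qquad \tau d_i|g_i|\le\mu_i.\tag{6.2}$$
This choice does not involve $\lambda_0$.

The rest of the proof is indirect. If the lemma is false, there is a sequence of instances of its hypotheses with $\gamma_{k+1}\to\infty$ and $\eta<\rho\le r_\sigma$. Limits below refer to this sequence.

We have $c_k\to\infty$, and $\|\lambda_k\|^2/c_k$ is bounded by Lemma 4.3. From (1.1),
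$$J(u)+\frac{c_k}2\|G(u)_+\|^2\le J_*+\frac{\|\lambda_k\|^2}{2c_k}.\tag{6.3}$$
The functions $G(u)$ are equicontinuous, so $\sup G(u)_+\to0$. By (4.6),
$$J(u)-J_*+\langle\mu,G(u)\rangle+\frac\tau2\sum d_ig_i^2+\frac N2Y^2\ge\frac\kappa4\rho^2-o(1).\tag{6.4}$$
We obtain a contradiction by showing that the left side is at most $o(1)$. After passing to a subsequence, there are two cases.

In the first case, $c_k/(1+\gamma_k^{1/3})\to\infty$. Then (6.3) gives $J(u)\le J_*+o(1)$. Moreover
$$\langle\mu,G(u)\rangle=-Y-\sum\mu_i|g_i|+o(1).$$
By (6.2), these negative terms dominate the quadratic terms on the left of (6.4), as required.

In the second case, $c_k/(1+\gamma_k^{1/3})$ is bounded, so $\gamma_k\to\infty$. Consider the indices $j<k$ with $\gamma_{j+1}>\gamma_k-\gamma_k^{2/3}$. Their penalties have sum at least $\gamma_k^{2/3}$. By Lemma 5.2, one of them has $\rho_j^2\le\varepsilon_0\gamma_k^{-1/3}$. For that index put $\lambda=\lambda_{j+1}$ and $\gamma=\gamma_{j+1}$. Lemmas 4.1, 4.3, and 5.2 give
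$$\lambda\to\mu\ \text{weakly},\qquad \lambda_k\le\lambda+C\gamma_k^{2/9},\qquad \|\lambda-\Phi_\gamma\|^2\le\varepsilon_0\gamma^{1/3}.\tag{6.5}$$

Let $w=\max(G(u),-\lambda_k/c_k)$. Since $w\ge-\lambda_k/c_k$ and $w_+=G(u)_+$,
$$\langle\lambda_k-\lambda,w\rangle\ge-C\gamma_k^{2/9}\,\lambda_k(V)/c_k-\lambda(V)\sup G(u)_+=-o(1).$$
Put $\tilde c=\sigma\gamma^{1/3}\le c_k$ and
$$F=\lambda\,(w-G(u))+\tfrac12\tilde c\,w^2\ge0.$$
Then (1.3) and $L_k(u)\le J_*$ imply
$$J(u)-J_*+\langle\mu,G(u)\rangle+\int_0^TF\,dt\le o(1).\tag{6.6}$$

On $D_i$ we eventually have $\lambda\ge\tilde c\,|G(u)|$, by (6.2). The inequality $w^2\ge G(u)^2+2G(u)(w-G(u))$ then gives $F\ge\frac12\tilde c\,G(u)^2$ there. Since $D_i$ shrinks to $t_i$, (6.1) yields
$$\int_{V_i}F\,dt\ge\frac\tau2d_ig_i^2-o(1).\tag{6.7}$$

On $V_0$ put
$$Y'=\int_{V_0}\lambda|G(u)|\,dt,\qquad Z=\int_{V_0}\lambda\,(w-G(u))\,dt,\qquad X=\int_{V_0}\lambda|w|\,dt.$$
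Then $Y'=Y+o(1)$ and $Y'\le X+Z$. The latter implies $Y'^2\le X^2+2Y'Z$. Since $\Phi_\gamma$ vanishes on $V_0$, (6.5) gives $X^2\le\varepsilon_0\gamma^{1/3}\int_{V_0}w^2\,dt$. As $N\varepsilon_0\le\sigma$ and eventually $NY'\le1$, we obtain
$$\int_{V_0}F\,dt\ge\frac N2Y'^2=\frac N2Y^2-o(1).\tag{6.8}$$
Inequalities (6.6), (6.7), and (6.8) contradict (6.4). The lemma is proved.

To prove Theorem 2.1(i), let $r\le r_\sigma$ and fix a positive $\eta_1<\min(r,\eta_0)$. Take $\bar c$ larger than the number $\Gamma$ belonging to $\eta_1$, and so large that $\lambda_1$ vanishes outside $V$. Since $\gamma_{k+1}\ge c_0$, Lemma 6.1 and induction show that $\rho_k\le\eta_1$ and that step $k$ is regular, for every $k$. Since $\gamma_k\to\infty$, a second application with arbitrary $\eta$ gives $\rho_k\to0$.

It remains to treat the strong neighborhoods of Theorem 3.2. Suppose $\sup|x-x_*|\le r$. Then
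$$B(t,x_*)v=\dot x-\dot x_*+O\big(r(1+|u|)\big).$$
Because $u_*=-B^{\mathsf T}\pi$ and $\pi$ has bounded variation, integration by parts gives $\int u_*\cdot v\,dt=O(r(1+\rho))$. Hence
$$J(u)-J_*\ge\tfrac14\rho^2-Cr.$$
In particular, the subproblems have minimizers. If step $k-1$ is regular, (1.3) and (4.5) give
$$L_k(u)\ge J(u)+\langle\lambda_k,G(u)\rangle\ge J(u)-C(r+\rho_{k-1}).$$
The constants here do not depend on $\lambda_0$. Also $L_0(u)\ge J(u)-\|\lambda_0\|^2/(2c_0)$.

Take $r$ small. Then take $\eta_1\le\eta_0$ small, with the ball of radius $2\eta_1$ inside the strong neighborhood, and finally take $\bar c$ large. At each stage of the induction, $L_k(u)\le J_*$ now implies $\rho\le r_\sigma$. The preceding argument therefore applies unchanged.

**7. The proof of necessity.** Let the penalties be nondecreasing, let $u_k\to u_*$, and put
$$\sigma=\liminf c_k\gamma_{k+1}^{-1/3}.$$
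We may suppose that $\sigma$ is finite. After discarding finitely many steps, which does not change $\sigma$, all steps are regular.

LEMMA 7.1. *Along a subsequence of indices $k$ there are intervals $I_{ik}$, centered at $t_i$, such that*
$$|I_{ik}|\to0,\qquad \lambda_k(I_{ik})\to\mu_i,\qquad c_k|I_{ik}|\to\sigma d_i.$$

If $\sigma>0$, take a subsequence realizing the lower limit. Along it, $\gamma_{k+1}/\gamma_k\to1$. Let $I_{ik}$ be the base of the $i$th cap of $\Phi_{\gamma_k}$. The assertion follows from Theorem 2.2 and Schwarz's inequality.

Suppose $\sigma=0$. It suffices to find a subsequence with
$$c_k^2S(\lambda_k)\to0.\tag{7.1}$$
Indeed, one can then choose lengths $l_k$ such that $c_kl_k\to0$ and $S(\lambda_k)/l_k^2\to0$. The mass of $\lambda_k$ in $V_i$ outside the centered interval of length $l_k$ is at most $CS(\lambda_k)/l_k^2$, and (4.5) gives the assertion.

If the penalties are bounded, (7.1) follows from (4.5). Otherwise, let the $n$th block consist of the indices $j$ with $2^n\le c_j<2^{n+1}$, and let $\Gamma_n$ be the sum of its penalties. The numbers $\Gamma_n/8^n$ are unbounded, since a bound for them would give $\gamma_{k+1}\le Cc_k^3$.

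Let $n\to\infty$ through values at which $\Gamma_n/8^n$ exceeds all its predecessors. Write the corresponding block as $m\le j<k$, and put $c=2^n$. Then
$$\gamma_k\le\tfrac87\Gamma_n,\qquad \gamma_k/c^3\to\infty.$$
The block is therefore a stretch, and $\gamma_k^{1/3}=o(E)$.

Apply Lemma 5.1 with $\beta_j=\gamma_k$. Use (5.4) with $e_j=\lambda_j-\zeta-\Phi_{\gamma_k}$ and $\hat w_j=0$. For every $\varepsilon\le1/2$ we eventually have
$$\sum c_jS(\lambda_{j+1})\le\gamma_kS(\Phi_{\gamma_k})+\tfrac12\|e_m\|^2+\varepsilon E\le C\gamma_k^{1/3}+\varepsilon E.$$
Thus the sum is $o(\gamma_k/c^2)$. Even when the last index is omitted, the penalties in the block have sum at least $\gamma_k/2$. Some index $j+1$ in the block consequently has $S(\lambda_{j+1})=o(c^{-2})$. This proves (7.1) and the lemma.

We now pass to the limit in the minimizing property of $u_k$. By (1.3) and Lemma 4.1,
$$L_k(u_k)\ge J(u_k)+\langle\lambda_k,G(u_k)\rangle\to J_*.$$
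Let $u$ be any feasible control with $\rho\le r$. In (1.3) take $w=G(u)$ on the intervals $I_{ik}$ and $w=0$ elsewhere. Lemma 7.1 gives
$$J_*\le J(u)+\sum\mu_ig_i+\frac\sigma2\sum d_ig_i^2.\tag{7.2}$$

Suppose first that $v$ has $y_v(t_i)<0$ for all $i$, and that $y_v=0$ on a closed neighborhood $V_0'\subset V_0$ of $A_0$ consisting of finitely many intervals. By Lemma 4.1 and the implicit function theorem, there is a curve
$$u(\epsilon)=u_*+\epsilon v+O(\epsilon^2)$$
along which $G(u(\epsilon))=G_*$ on $V_0'$. For small $\epsilon>0$ these controls are feasible. On $V_i$ this follows from (4.2). Outside $V_0'$ and the $V_i$, it follows because $G_*$ is bounded away from zero.

Along the curve, $\sum\mu_ig_i=\langle\mu,G(u(\epsilon))\rangle$. Thus (7.2) becomes
$$0\le\frac{\epsilon^2}2\Big[Q(v)+\sigma\sum d_iy_v(t_i)^2\Big]+O(\epsilon^3).$$

The variations just considered are dense in $\mathfrak K$. To see this, let $v\in\mathfrak K$. The function $y_v$ and its derivatives of order less than $q$ vanish at the ends of the boundary arcs. By translating its pieces away from $A_0$, we approximate it in $H^q(V_0)$ by functions that vanish near $A_0$. On each $V_i$ we subtract a small positive constant. A bounded right inverse of the map in Lemma 4.1 converts these changes into small changes of $v$.

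Hence (2.5) holds for $\sigma$, and $\sigma\ge\sigma_*$. This proves Theorem 2.1(ii).

**8. Auxiliary lemmas.** It remains to prove Lemma 5.1. The difficulty is that $Q$ may be negative on variations that move a touch point. We first show that the accumulated effect of such variations is small.

LEMMA 8.1. *For every $\varepsilon>0$ there is $\eta>0$ such that, on every stretch with $\rho_j\le\eta$ and for every touch point $t_i$,*
$$\sum c_j\,G(u_j)(t_i)^2\le\varepsilon\Big[E+\sum c_j\rho_j^2+\sum c_j^2\|w_j\|^2\Big].$$

Fix $i$. In this proof we write $z_j=G(u_j)(t_i)$, so that $|z_j|\le C\rho_j\le C\eta$. Let $K\ge1$ be a large constant, on which the constants $C$ do not depend. We divide the indices of the stretch into four classes.

*First class: $z_j>0$.* Since $w_j\ge G(u_j)$, the argument of Lemma 4.3(a) gives
$$\|w_j\|^2\ge\tfrac14z_j^2(z_j/M)^{1/2}.$$
If $z_j\ge K^2/c^2$, it follows that $z_j^2\le CK^{-1}c_j\|w_j\|^2$. Otherwise $z_j^2\le C\eta K^2/c^2$. This class therefore contributes at most
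$$CK^{-1}\sum c_j^2\|w_j\|^2+C\eta K^2E.$$

*Second class: $-2C_1\rho_j^2\le z_j\le0$,* where $C_1$ is the constant in (4.2). The contribution is at most $C\eta^2\sum c_j\rho_j^2$.

For each remaining index, (4.2) gives $G(u_j)\le z_j/2<0$ on $V_i$. Put $y_j=c_j|z_j|/2$. The mass removed from $V_i$ at that step is
$$R_j=\lambda_j(V_i)-\lambda_{j+1}(V_i)\ge\int_{V_i}\min(\lambda_j,y_j)\,dt.\tag{8.1}$$

*Third class: the remaining indices with $R_j>Ky_j/c$.* If $j>m$, then $R_j\le C(\rho_j+\rho_{j-1})$ by (4.5). Since $c_j$ and $c_{j-1}$ are at least $c$,
$$c_jz_j^2=4y_j^2/c_j\le CK^{-2}\big(c_j\rho_j^2+c_{j-1}\rho_{j-1}^2\big).$$
If $j=m$, the bound $R_m\le C$ gives $y_m\le Cc$, and hence $c_mz_m^2\le C\eta E$. This class contributes at most
$$CK^{-2}\sum c_j\rho_j^2+C\eta E.$$

*Fourth class: the remaining indices with $R_j\le Ky_j/c$.* Such a step removes little mass. We show that it cannot follow a rapid rise of the multiplier, because a rapid rise deposits mass on a long interval.

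For $m\le j\le k$ define
$$H_j=\sum_{n=m}^{j-1}c_nz_n,\qquad W_j=H_j-4MK^2c^{-2}(\gamma_j-\gamma_m).$$
We claim that every $j$ in the fourth class satisfies
$$W_j\le y_j+\min_{m\le l\le j}W_l.\tag{8.2}$$
If not, then for some $l<j$,
$$P_{lj}(t_i)=H_j-H_l>y_j+4MK^2c^{-2}(\gamma_j-\gamma_l).$$
By Lemma 4.3(a), $\lambda_j\ge y_j/2$ on an interval in $V_i$ of length greater than $2K/c$. Then (8.1) gives $R_j>Ky_j/c$, contrary to the definition of the class.

At a step of this class, $W_{j+1}\le W_j-2y_j$. By (8.2), the step lowers the running minimum of $W$ by at least $y_j$. Since $W_m=0$,
$$\sum_{\text{fourth class}}y_j\le-\min_lW_l\le4MK^2E-\min_lH_l.\tag{8.3}$$

To bound $H_l$ from below, use (1.4), (4.2), and (4.5). At every step of the stretch,
$$\frac12\int_{V_i}(\lambda_{j+1}^2-\lambda_j^2)\,dt\le c_j\int_{V_i}\lambda_{j+1}G(u_j)\,dt\le c_j\lambda_{j+1}(V_i)\,(z_j+C_1\rho_j^2)\le c_j(\mu_iz_j+C\rho_j^2).$$
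Summing and using Lemma 4.3(b), we find
$$\mu_iH_l\ge-\tfrac12\|\lambda_m\|^2-C\sum c_j\rho_j^2\ge-C\Big[E+\sum c_j\rho_j^2\Big].$$
Since $c_jz_j^2\le C\eta y_j$, it follows from (8.3) that the fourth class contributes at most
$$C\eta\Big[K^2E+\sum c_j\rho_j^2\Big].$$

Add the four contributions, and choose first $K$ large and then $\eta$ small. This proves Lemma 8.1.

We now prove Lemma 5.1. Fix an index $j$ of the stretch, and write
$$u=u_j,\qquad \lambda=\lambda_{j+1},\qquad w=w_j,\qquad \nu=\zeta+\Phi_{\beta_j},\qquad Z=\langle\zeta,w-G(u)\rangle.$$
By (1.4),
$$\langle\lambda-\nu,w\rangle\le S(\nu)-S(\lambda)+\langle\lambda-\nu,G(u)-G_*\rangle-Z.\tag{8.4}$$
By (4.3), (4.4), and Taylor's theorem,
$$\langle\lambda-\mu,G(u)-G_*\rangle=\langle\lambda-\mu,G'(u)v\rangle+O(\rho^3)=-Q(v)+O(\rho^3).\tag{8.5}$$

For large $c$, the measure $\nu$ is obtained from $\mu$ by spreading mass symmetrically over distances at most $C\ell$, because $\beta_j^{-1/3}\le\gamma_k^{-1/4}\le\ell$. The function $G(u)-G_*$ has $H^2$ norm at most $C\rho$. Its derivative therefore satisfies a Hölder condition of exponent $1/2$ with constant $C\rho$. The linear terms cancel by symmetry, and so
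$$|\langle\mu-\nu,G(u)-G_*\rangle|\le C\ell^{3/2}\rho.\tag{8.6}$$

Lemma 4.2, with any fixed $\tau>\sigma_*$, gives
$$Q(v)\ge\kappa\rho^2-C\sum g_i^2-CY^2.\tag{8.7}$$
We estimate $Y$ using (5.1), the Lipschitz bound for $G(u)-G_*$, and the fact that $G_*=0$ on $A_0$:
$$Y\le\langle\zeta,|G(u)|\rangle+C\ell^3+C\ell\rho\le\|\zeta\|\,\|w\|+Z+C\ell^3+C\ell\rho.$$
By (1.4) we also have $0\le Z\le C(\rho+\ell^3)$. For small $\eta$ and large $c$, the term $CZ^2$ arising from (8.7) is therefore absorbed by $-Z$ in (8.4).

Combining (8.4) through (8.7) with (5.1), we obtain
$$\langle\lambda-\nu,w\rangle+S(\lambda)-S(\Phi_{\beta_j})+\tfrac12\kappa\rho^2\le C\sum g_i^2+Cc^{3/4}\|w\|^2+C\ell^3.$$
Multiply by $c_j$ and sum over the stretch. The last two terms contribute at most
$$Cc^{-1/4}\Big[\sum c_j^2\|w_j\|^2+E\Big].$$
Lemma 8.1, with a sufficiently small $\varepsilon$, bounds the remaining term on the right. This proves Lemma 5.1 with $\kappa_1=\kappa/4$, and completes the proofs of Theorems 2.1 and 2.2.

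## REFERENCES

1. R. Andrews, J. Carpentier, and A. Taylor, *Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms*, arXiv:2506.22428.

2. D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

3. J. F. Bonnans and A. Hermant, *No-gap second-order optimality conditions for optimal control problems with a single state constraint and control*, Math. Program., **117** (2009), 21–50.

4. E. Börgens, C. Kanzow, and D. Steck, *Local and global analysis of multiplier methods for constrained optimization in Banach spaces*, SIAM J. Control Optim., **57** (2019), 3694–3722.

5. D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., **22** (2012), 384–407.

6. W. W. Hager, *Multiplier methods for nonlinear optimal control*, SIAM J. Numer. Anal., **27** (1990), 1061–1080.

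7. M. R. Hestenes, *Applications of the theory of quadratic forms in Hilbert space to the calculus of variations*, Pacific J. Math., **1** (1951), 525–581.

8. ———, *Multiplier and gradient methods*, J. Optimization Theory Appl., **4** (1969), 303–320.

9. M. Hintermüller, A. Schiela, and W. Wollner, *The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim., **24** (2014), 108–126.

10. V. Karl, I. Neitzel, and D. Wachsmuth, *A Lagrange multiplier method for semilinear elliptic state constrained optimal control problems*, Comput. Optim. Appl., **77** (2020), 831–869.

11. V. Karl and D. Wachsmuth, *An augmented Lagrange method for elliptic state constrained optimal control problems*, Comput. Optim. Appl., **69** (2018), 857–880.

12. D. V. Lindley, *The theory of queues with a single server*, Proc. Cambridge Philos. Soc., **48** (1952), 277–289.

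13. M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, in Optimization (R. Fletcher, ed.), Academic Press, London, 1969, 283–298.

14. R. T. Rockafellar, *The multiplier method of Hestenes and Powell applied to convex programming*, J. Optimization Theory Appl., **12** (1973), 555–562.

15. R. D. Rupp, *A new type of variational theory sufficiency theorem*, Pacific J. Math., **40** (1972), 415–444.

16. ———, *A nonlinear optimal control minimization technique*, Trans. Amer. Math. Soc., **178** (1973), 357–381.
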